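# Minimax Settling Times for Input-Constrained Feedback Optimization of Replicated Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization steers a plant to the minimizer of a cost using gradients evaluated at the current operating point. We determine how long this must take under a hard input bound. The plant consists of $d$ copies of a known linear unit, possibly unstable or non-minimum phase. The unit has an invertible state matrix, a full-row-rank DC gain, and a vector relative degree with largest entry $r\ge2$. The plant starts at rest, gradients are exact but available only along the trajectory, and admissible steady-state inputs keep a fixed margin from the bound. For smooth strongly convex costs with condition number $\kappa$ and large $d$, the best worst-case time to reach relative accuracy $\varepsilon$, over all deterministic causal controllers, is $\Theta(\kappa^{\frac12-\frac1{2r}}\log\frac1\varepsilon)$ under a box constraint. Under a Euclidean bound it is $\kappa^{\frac12-\frac3{4r}}$ up to a polylogarithmic factor, and the optimum can be reached exactly in that time. The upper bounds hold for every $d$. In contrast, on a stable plant, every linear time-invariant controller that respects the bound without saturating needs time $\Omega(\sqrt\kappa)$.

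## I. Introduction

A controller that optimizes the operating point of a plant is useful only if it gets there soon enough. In feedback optimization, the controller receives the gradient of a cost at the measured input and output, and it must move the plant to obtain the gradient anywhere else [2], [3]. Its speed therefore depends on both the optimization problem and the actuators.

Most guarantees assume timescale separation, under which the plant nearly settles while the optimizer makes a small step [4]. Momentum improves the resulting rates [5], and the separation can be dropped if the cost is sufficiently regularized [6]. It can also be dropped by evaluating the gradient at a predicted steady state [7], which requires access to the cost away from the trajectory. Jakob and Iannelli [1] keep the gradient at the measured signals. They use a plant model to synthesize dynamic optimizers for a whole class of costs, including optimizers that enforce hard input constraints. Their synthesis bounds the performance of one architecture from above, which raises the question studied here: *given the model, the cost class and the input bound, how fast can any controller be?*

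Complexity theory does not settle this. In high dimension, accuracy $\varepsilon$ requires of order $\sqrt\kappa\log(1/\varepsilon)$ gradient evaluations [8], [9]. However, a continuous-time controller may measure arbitrarily often, and a short move takes less time than a long one. The continuous-time bounds in [10] concern optimization flows without a plant, and the minimum-time formulation in [11] counts oracle calls. Path lengths have been bounded for gradient descent [12] and for selections from nested convex sets [13], but length does not determine travel time when the plant has inertia.

We answer the question for plants made of identical units that are coupled through the cost. We assume an exact model with a vector relative degree, exact gradients, a start at rest, and a margin between steady-state inputs and the actuator limit. Section II gives the precise conditions. Our contributions are as follows.

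1. For box constraints and sufficiently many units, we determine the minimax settling time up to constants. It is $\kappa^{\frac12-\frac1{2r}}\log(1/\varepsilon)$, where $r\ge2$ is the largest relative degree.
2. For a Euclidean input bound and sufficiently many units, we show that it is $\kappa^{\frac12-\frac3{4r}}$ up to a polylogarithmic factor, even for $\varepsilon=0$. The controller uses a recursive accelerated method that places its queries in nested clusters.
3. For stable plants, we show that linear time-invariant (LTI) controllers that never saturate need time $\Omega(\sqrt\kappa)$. They are therefore polynomially slower than the optimum, whatever their order.

The lower bounds in the first two items cover nonlinear, time-varying and infinite-dimensional deterministic controllers.

**Organization.** Section II states the problem and the main theorem. Section III reduces controller design to the design of a query sequence, and Section IV constructs the sequences. Section V gives the lower bounds, Section VI an example, and Section VII the conclusion. Longer proofs are in the Appendix.

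**Notation.** We write $\|\cdot\|_q$ for the $\ell_q$-norm and its induced matrix norm, and $\|\cdot\|=\|\cdot\|_2$. For $q\in\{2,\infty\}$ we have $\|M\otimes I_d\|_q=\|M\|_q$. The pseudoinverse of $M$ is $M^+$, and $(t)_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## II. Problem Formulation and Main Result

### A. The Plant and Optimal Steady-State Problem

Fix a unit $(A_0,B_0,C_0)$ of order $n_0$, and consider the plant

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1}$$

where $(A,B,C)=(A_0\otimes I_d,\,B_0\otimes I_d,\,C_0\otimes I_d)$. Taking $d=1$ gives a single multivariable plant. Let $c_i$ be the $i$-th row of $C_0$.

**Assumption 1.** The unit satisfies:

- (i) $A_0$ is invertible, and $\Pi_0=-C_0A_0^{-1}B_0$ has full row rank.
- (ii) There are integers $r_i\ge1$ such that $c_iA_0^jB_0=0$ for $0\le j<r_i-1$, and the matrix with rows $c_iA_0^{r_i-1}B_0$ has full row rank.
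- (iii) $r=\max_i r_i\ge2$.

Neither the poles nor the zeros need to be stable. The steady-state maps are $\Pi_x=-A^{-1}B$ and $\Pi=C\Pi_x$. For $q\in\{2,\infty\}$ and $0<R<u_{\max}$, let

$$\mathcal U=\{u:\|u\|_q\le u_{\max}\},\qquad \mathcal U_0=\{u:\|u\|_q\le R\}.$$

The input must stay in $\mathcal U$ at all times. The goal is the solution $u^\star$, $y^\star=\Pi u^\star$ of

$$\min_{v\in\mathcal U_0}\ f(v),\qquad f(v)=\Phi_1(v)+\Phi_2(\Pi v). \tag{2}$$

**Assumption 2.** The pair $(\Phi_1,\Phi_2)$ belongs to the class $\mathcal F_\kappa$, defined as follows. The function $\Phi_1$ is $1$-strongly convex and $L_u$-smooth, $\Phi_2$ is convex and $L_y$-smooth, and $L_u+L_y\|\Pi\|^2\le\kappa$.

These are the costs of [1], with the strong convexity modulus normalized to one. In particular, $f$ is $1$-strongly convex and $\kappa$-smooth. The class is invariant under shifts of $y$. Hence (1) also covers an unknown constant disturbance, provided the plant starts at the corresponding equilibrium with $u=0$.

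### B. Controllers and Settling Time

The controller knows the plant, the two sets and $\kappa$. It learns about $\Phi_2$ only where the output has been.

**Definition 1.** A *controller* assigns to each cost in $\mathcal F_\kappa$ a measurable input with values in $\mathcal U$, subject to the following condition. Let $y$ be the output obtained for $(\Phi_1,\Phi_2)$. If $\Phi_2'=\Phi_2$ on a neighborhood of $y([0,T])$, then the inputs for $(\Phi_1,\Phi_2)$ and $(\Phi_1,\Phi_2')$ agree on $[0,T]$.

This includes every deterministic causal feedback from $x$, $y$ and the cost values and gradients at $(u,y)$, provided it respects $\mathcal U$ and has unique closed-loop solutions. Our own controllers use only samples of the optimality residual of [1], [3],

$$\nabla\Phi_1(u)+\Pi^\top\nabla\Phi_2(y). \tag{3}$$

The *settling time* is the infimum of all $T$ such that

$$\big\|\big(u(t)-u^\star,\ y(t)-y^\star\big)\big\|\le\varepsilon\|u^\star\|\qquad\text{for all }t\ge T. \tag{4}$$

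Let $T_q(\kappa,\varepsilon,d)$ be the infimum over controllers of the supremum of the settling time over $\mathcal F_\kappa$.

### C. Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are positive constants $c,\bar c,\kappa_0,\varepsilon_0$, depending only on the unit, $R$ and $u_{\max}$, and a constant $b$, depending only on $r$, such that the following holds for $\kappa\ge\kappa_0$.*

*(i) Box constraint. For $0<\varepsilon\le\varepsilon_0$,*

$$c\,\kappa^{\frac12-\frac1{2r}}\log\tfrac1\varepsilon\ \le\ T_\infty(\kappa,\varepsilon,d)\ \le\ \bar c\,\kappa^{\frac12-\frac1{2r}}\log\tfrac1\varepsilon .$$

*The upper bound holds for all $d$, and the lower bound for $d\ge\bar c\,\kappa\,\varepsilon^{-2}\log^2(1/\varepsilon)$.*

*(ii) Euclidean constraint. For $0\le\varepsilon\le\varepsilon_0$,*

$$c\,\kappa^{\frac12-\frac3{4r}}\ \le\ T_2(\kappa,\varepsilon,d)\ \le\ \bar c\,\kappa^{\frac12-\frac3{4r}}(\log\kappa)^b .$$

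*The upper bound holds for all $d$, and the lower bound for $d\ge\bar c\sqrt\kappa$.*

The proof occupies Sections III to V-A. The exponents arise because a cost can hide $N\approx\sqrt\kappa$ directions, each of which becomes visible only after the plant has moved along the previous one. The required displacement is of order $N^{-1-1/q}$ in the actuator norm. It takes time of order $N^{-(1+1/q)/r}$, and $N$ such moves give the two exponents.

## III. From Queries to Trajectories

A *query rule* generates a finite or infinite sequence $v_0=0,v_1,\dots$ in $\mathcal U_0$, where each point depends only on the gradients of $f$ at earlier points. With $p=1/r$, define its *travel* as

$$\Lambda=\sum_k\|v_{k+1}-v_k\|_q^{\,p}. \tag{5}$$

If $\Lambda<\infty$, the sequence has a last point or a limit, denoted by $v_\infty$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let a query rule have finite travel for every cost. Then there is a controller, using only the model and samples of (3), for which $u(t)=v_\infty$ and $x(t)=\Pi_xv_\infty$ for all $t\ge c_0(1+\Lambda)$. The constant $c_0$ depends only on the unit, $R$ and $u_{\max}$.*

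*Proof.* See Appendix A. ∎

The controller moves the output between queries by input-output decoupling [14]. Decoupling alone would let unstable zero dynamics diverge. The controller therefore pauses regularly and returns the full state to equilibrium. The pauses cost only a constant factor, because their number depends on the elapsed time and not on the number of queries.

## IV. Controller Design

Let $\mathcal P$ be the Euclidean projection onto $\mathcal U_0$, and let $\theta_k=2/(k+1)$.

### A. Box Constraints

For boxes, it suffices to restart the accelerated method of Auslender and Teboulle [15].

**Proposition 3.** *Let Assumption 2 hold, and let $p\le\frac12$ and $q\in\{2,\infty\}$. For each integer $m\ge1$ there is a finite query rule with*

$$\|v_\infty-u^\star\|\le2^{-m}\|u^\star\|,\qquad \Lambda\le10\,(8R)^p\,m\,\kappa^{(1-p)/2}.$$

*Proof.* A round starts from $\xi_0=\zeta_0\in\mathcal U_0$ and performs, for $k=1,\dots,n$ with $n=\lceil4\sqrt\kappa\rceil$,

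$$\begin{aligned}
\tilde\xi_k&=\xi_{k-1}+\theta_k(\zeta_{k-1}-\xi_{k-1}),\\
\zeta_k&=\mathcal P\big(\zeta_{k-1}-\alpha_k\nabla f(\tilde\xi_k)\big),\\
\xi_k&=\xi_{k-1}+\theta_k(\zeta_k-\xi_{k-1}).
\end{aligned}$$

Here $\alpha_k=k/(2\kappa)$. Set $\bar\alpha_k=k(k+1)/(4\kappa)$, so that $\theta_k=\alpha_k/\bar\alpha_k$ and $\kappa\bar\alpha_k\theta_k^2\le1$.

Let $l_k\le f$ be the linearization of $f$ at $\tilde\xi_k$. Smoothness and the optimality of the projection give

$$\begin{aligned}
\bar\alpha_kf(\xi_k)&\le\bar\alpha_{k-1}f(\xi_{k-1})+\alpha_kl_k(\zeta_k)+\tfrac12\|\zeta_k-\zeta_{k-1}\|^2\\
&\le\bar\alpha_{k-1}f(\xi_{k-1})+\alpha_kf(u^\star)+\tfrac12\|\zeta_{k-1}-u^\star\|^2-\tfrac12\|\zeta_k-u^\star\|^2 .
\end{aligned}$$

Summing and using strong convexity yields $\|\xi_n-u^\star\|^2\le\|\xi_0-u^\star\|^2/\bar\alpha_n\le\frac14\|\xi_0-u^\star\|^2$.

The round visits $\tilde\xi_1=\xi_0,\tilde\xi_2,\dots,\tilde\xi_n,\xi_n$. All iterates lie in $\mathcal U_0$, so both $\|\xi_k-\tilde\xi_k\|_q$ and $\|\tilde\xi_{k+1}-\xi_k\|_q$ are at most $2R\theta_k$. The travel of the round is therefore at most

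$$\sum_{k=1}^n\Big(\frac{8R}{k+1}\Big)^p\le2(8R)^pn^{1-p}\le10(8R)^p\kappa^{(1-p)/2}. \tag{6}$$

Run $m$ rounds, starting from $0$. ∎

With $m=\lceil\log_2(\sqrt{1+\|\Pi\|^2}/\varepsilon)\rceil$, Lemma 2 gives the upper bound of Theorem 1(i).

*Remark 1.* The proof of Lemma 2 also applies when $r=1$. The sum in (6) is then logarithmic, and the settling time is $O(\log\kappa\,\log(1/\varepsilon))$. Polynomial growth in $\kappa$ thus begins at relative degree two.

### B. Euclidean Constraints

The steps above are bounded only by $O(1/N)$, where $N\approx\sqrt\kappa$. To attain the Euclidean exponent, most steps should have length about $N^{-3/2}$. We therefore take a small number of long momentum steps, and between them solve a proximal problem in a small region. That problem is solved by the same procedure.

Each level of Algorithm 1 is the accelerated proximal scheme of Monteiro and Svaiter [16]. Using an inner solver in such a scheme is also the idea of Catalyst [17]. What we add is the recursion $\kappa\mapsto\sqrt\kappa$ and the analysis of its travel.

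---

**Algorithm 1:** $\mathrm{Solve}(F,\mu,\kappa,\xi)$

**Require:** $F$ is $\mu$-strongly convex and $\mu\kappa$-smooth, and $\xi\in\mathcal U_0$.

Visit $\xi$. Then repeat the following round until stopped by the caller.

1. If $\kappa>4$, set $n=\lceil6\kappa^{1/4}\rceil$, $\lambda=16/(\mu n^2)$ and $\xi_0=\zeta_0=\xi$. For $k=1,\dots,n$:
   - Set $\tilde\xi_k=\xi_{k-1}+\theta_k(\zeta_{k-1}-\xi_{k-1})$.
   - Run $\mathrm{Solve}\big(F+\frac1{2\lambda}\|\cdot-\tilde\xi_k\|^2,\ 1/\lambda,\ \sqrt\kappa,\ \mathcal P(\tilde\xi_k)\big)$ until it emits a pair $(\xi_k,g)$ with $\lambda\|g\|\le\frac12\|\xi_k-\tilde\xi_k\|$.
   - Set $g_k=g-(\xi_k-\tilde\xi_k)/\lambda$ and $\zeta_k=\zeta_{k-1}-\frac{\lambda k}2g_k$.

   After these $n$ steps, set $\xi=\xi_n$.
2. Visit $\xi^+=\mathcal P\big(\xi-\nabla F(\xi)/(\mu\kappa)\big)$.
3. Emit $\big(\xi^+,\ \nabla F(\xi^+)-\nabla F(\xi)+\mu\kappa(\xi-\xi^+)\big)$, and set $\xi=\xi^+$.

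---

In $\mathrm{Solve}(f,1,\kappa,0)$, every objective is $f$ plus a known quadratic. The visited points therefore form a query rule.

**Proposition 4.** *Let Assumption 2 hold, and let $q=2$, $p\le\frac12$ and $\kappa>4$. The points visited by $\mathrm{Solve}(f,1,\kappa,0)$ converge to $u^\star$, and*

$$\Lambda\le c_p\,\kappa^{\frac12-\frac{3p}4}(\log\kappa)^b\,\|u^\star\|^p,$$

*where $c_p$ and $b$ depend only on $p$.*

*Proof.* See Appendix B. ∎

Together with Lemma 2, this proves the upper bound of Theorem 1(ii). Exact arrival uses infinitely many samples in finite time. For $\varepsilon>0$, finitely many rounds suffice, and the same time bound applies.

## V. Fundamental Limits

Fix an output channel of the unit that has relative degree $r$. Let $\pi\ne0$ be the corresponding row of $\Pi_0$, and set

$$\chi=\|\Pi\|/\|\pi\|,\qquad \rho=R\|\pi\|.$$

### A. Arbitrary Controllers

We combine the resisting oracle of [8] with a chain function [9] whose links have flat regions, as in Woodworth and Srebro [18]. The flat regions are matched to the distance that the plant can cover in a short time.

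**Proposition 5.** *Let Assumption 1 hold, and suppose $N=\lfloor\sqrt\kappa/(3\chi)\rfloor\ge2$. Let $m\ge1$ be an integer and $n=N(m+1)$. Suppose that either*

- *$q=2$, $m=1$ and $d\ge(n_0+1)n$, or*
- *$q=\infty$ and $d\ge4n_0n^2\,16^{m+1}$.*

*Then, for every controller, there is a cost in $\mathcal F_\kappa$ whose unconstrained minimizer lies in $\mathcal U_0$ and for which*

$$\|y(t)-y^\star\|>4^{-m-1}\|\pi\|\,\|u^\star\|\qquad\text{for all }t\le\gamma\,m\,N^{1-(1+1/q)/r}.$$

*The constant $\gamma>0$ depends only on the unit, $R$ and $u_{\max}$.*

*Proof.* See Appendix C. ∎

Take $\kappa_0=36\chi^2$ and $\varepsilon_0=\min\{\frac12,\|\pi\|/16\}$. For $q=2$, Proposition 5 is the lower bound of Theorem 1(ii). For $q=\infty$, choose $m=\lfloor\log_4(\|\pi\|/\varepsilon)\rfloor-1\ge1$. Then $m$ is of order $\log(1/\varepsilon)$ and $16^{m+1}\le\|\pi\|^2/\varepsilon^2$, which gives the lower bound of Theorem 1(i). This completes the proof of Theorem 1.

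For the Euclidean bound and a fixed accuracy, the margin can be removed. The optimal input may then lie on the actuator limit.

**Corollary 6.** *Let $q=2$ and $\mathcal U_0=\mathcal U$, and fix $\varepsilon\in(0,\varepsilon_0]$. Theorem 1(ii) remains valid, with the constant in the upper bound depending also on $\varepsilon$.*

*Proof.* For the lower bound, apply Proposition 5 with $R=u_{\max}/2$. For the upper bound, steer exactly to the minimizer $u_R$ of $f$ on the ball of radius $R<u_{\max}$.

If $u_R\ne u^\star$, then $\|u_R\|=R$ and $-\nabla f(u_R)$ is a positive multiple of $u_R$. Convexity gives $\nabla f(u_R)^\top(u^\star-u_R)\le0$, so $u_R^\top(u^\star-u_R)\ge0$. It follows that $\|u^\star\|\ge R$ and $\|u^\star-u_R\|^2\le u_{\max}^2-R^2$. Thus (4) holds once $R$ is close enough to $u_{\max}$, and this choice is independent of $\kappa$ and $d$. ∎

*Remark 2.* Nonquadratic costs are essential in Proposition 5. A quadratic $f$ can be identified from finitely many arbitrarily close queries, so Lemma 2 gives a settling time independent of $\kappa$.

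### B. Linear Controllers

An *LTI controller* is a proper real-rational system with zero initial state that maps $(\nabla\Phi_1(u),\nabla\Phi_2(y),x,y)$ to $u$ in a well-posed loop. This includes the gradient flow and the unconstrained dynamic controllers of [1].

**Proposition 7.** *Let Assumption 1 hold with $A_0$ Hurwitz, and let $d\ge1$, $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. Suppose an LTI controller keeps $u(t)\in\mathcal U$ for every quadratic cost in $\mathcal F_\kappa$ whose unconstrained minimizer lies in $\mathcal U_0$. Then its settling time is at least $c'\sqrt\kappa$ for one of these costs, where $c'>0$ depends only on the unit, $R$ and $u_{\max}$.*

*Proof.* See Appendix D. ∎

The proof uses the gain-margin argument of Tannenbaum [20], which was applied to optimization algorithms in [21]. Projected controllers that do saturate are subject to Proposition 5, but not necessarily to Proposition 7.

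## VI. Example

Consider $d$ mechanical units

$$\ddot y_i+a_1\dot y_i+a_0y_i=u_i,\qquad a_0\ne0,$$

with a cost that couples their positions. Assumption 1 holds with $r=2$. The model covers damped oscillators, linearized inverted pendula, and the cross-track channel of the satellite in [1]. For fixed small $\varepsilon$ and large $d$, the results give the following settling times.

| Controller class and constraint | Worst-case settling time |
|---|---|
| Non-saturating LTI, with $a_0,a_1>0$ | $\Omega(\kappa^{1/2})$ |
| Best controller, separate force limits | $\Theta(\kappa^{1/4})$ |
| Best controller, shared Euclidean limit | $\kappa^{1/8}$, up to a polylogarithmic factor |

In each row, the set of possible optima has the same shape as the actuator set.

## VII. Conclusion

For the plants considered here, the minimax settling time of feedback optimization has an exponent determined by the relative degree and the shape of the input constraint. Unstable poles and zeros affect only the constants. Both exponents lie below the value $\frac12$ that governs the number of gradient evaluations.

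The polylogarithmic gap in the Euclidean case remains open. We have also not treated box constraints without a margin, plants without a vector relative degree, or randomized controllers. Our controllers use an exact model and sample faster as $\kappa$ grows, and it remains to be seen how much of their advantage survives noise and unmodeled dynamics.

## Appendix

### A. Proof of Lemma 2

Write $|\cdot|=\|\cdot\|_q$ and $\delta=u_{\max}-R$. Every matrix whose norm appears below has the form $M\otimes I_d$, so no constant depends on $d$.

For a current reference $v\in\mathcal U_0$, let $e=x-\Pi_xv$. Then

$$\dot e=Ae+B(u-v),\qquad y-\Pi v=Ce .$$

The input is admissible whenever $|u-v|\le\delta$. The controller can compute $e$ from the model.

*Resets.* Let $W=\int_0^1e^{At}BB^\top e^{A^\top t}\,dt$. Since $x(0)=0$ and $A^{-1}$ is a polynomial in $A$, the error lies in the reachable subspace, which is the range of $W$. Starting from an error $e_0$, the input

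$$u(\tau)=v-B^\top e^{A^\top(1-\tau)}W^+e^{A}e_0,\qquad \tau\in[0,1],$$

brings the error to zero and satisfies $|u-v|\le k_1|e_0|$ for a constant $k_1$.

*Moves.* Let $C_i$ be the rows of $C$, with relative degrees $r_i$. Let $\Gamma$ and $\Theta$ have rows $C_iA^{r_i-1}B$ and $C_iA^{r_i}$, respectively. Choose $\bar e>0$ with $k_1\bar e\le\delta$ and $|\Gamma^+\Theta|\bar e\le\delta/2$.

Say that the output *rests at* $v$ if $y=\Pi v$ and $y_i^{(j)}=C_iA^jx=0$ for $1\le j<r_i$. This holds initially and after a reset. Fix a polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ whose derivatives of orders $1,\dots,r-1$ vanish at both endpoints. To move from rest at $v$ to rest at $v'$ in time $h\le1$, set

$$\bar y(\tau)=\Pi v+\phi(\tau/h)\,\Pi(v'-v),\qquad \nu_i=\bar y_i^{(r_i)},\qquad u=v+\Gamma^+(\nu-\Theta e).$$

Since $\Gamma\Gamma^+=I$, we have $y_i^{(r_i)}=\nu_i$, and hence $y=\bar y$. There is a constant $k_2>0$ such that $h^r\ge k_2|v'-v|$ implies $|\Gamma^+\nu|\le\delta/2$. Such a move is admissible as long as $|e|\le\bar e$.

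While this holds, $|\dot e|\le|A|\bar e+|B|\delta$. Replacing $v$ by $v'$ at the end of the move changes $e$ by at most $|\Pi_x|h/k_2$. Define

$$k_3=|A|\bar e+|B|\delta+|\Pi_x|/k_2,\qquad \tau_0=\min\{1,\bar e/(2k_3)\}.$$

By continuity, moves of total duration at most $\tau_0$ that start from $e=0$ keep $|e|\le\bar e/2$. They are therefore admissible, and so is a subsequent reset.

*Schedule.* Fix an integer $J$ with $(2Rk_2/J)^p\le\tau_0/4$. Split the step from $v_k$ to $v_{k+1}$ into $J$ equal moves, each of duration

$$h_k=\big(k_2|v_{k+1}-v_k|/J\big)^p+2^{-k}\tau_0/4\le\tau_0/2 .$$

After a move, perform a reset if the moving time since the last reset exceeds $\tau_0/2$. The total moving time is $T_{\rm mv}\le J(k_2^p\Lambda+\tau_0/2)$, and there are at most $2T_{\rm mv}/\tau_0$ resets.

At the instant when the output reaches $\Pi v_k$, assign $u=v_k$. This does not affect the state, and (3) then equals $\nabla f(v_k)$, so the query rule can continue.

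All moves end by a finite time. At that time $|x-\Pi_xv_\infty|\le\bar e$, by continuity. Perform one last reset and then hold $u=v_\infty$. The total time is at most $T_{\rm mv}(1+2/\tau_0)+1$. The input depends only on past samples, so Definition 1 is satisfied. ∎

### B. Proof of Proposition 4

Consider a call $\mathrm{Solve}(F,\mu,\kappa,\xi)$. Let $v^\star$ minimize $F$ on $\mathcal U_0$, and let $D_0$ be the initial distance to $v^\star$. The *depth* $j$ is the least integer $j\ge0$ with $\kappa^{2^{-j}}\le4$. Set

$$\beta=\tfrac12-\tfrac{3p}4,\qquad S_j=\frac{2^p}{1-(3/4)^p}\Big(\frac{98}{1-2^{-p}}\Big)^j .$$

We prove two claims by induction on $j$.

- (a) Each round uses finitely many queries, and round $i\ge1$ emits a vector with $\|g\|\le4\mu\kappa(3/4)^{i-1}D_0$.
- (b) The total travel of the call is at most $S_j\kappa^\beta D_0^p$.

*Steps 2 and 3.* The projected gradient map fixes $v^\star$ and is a contraction with factor $1-1/\kappa$. Hence

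$$\|\xi^+-\xi\|\le2\|\xi-v^\star\|,\qquad \|g\|\le4\mu\kappa\|\xi-v^\star\|. \tag{7}$$

By the optimality condition of the projection, $g$ is a subgradient at $\xi^+$ of $F$ plus the indicator function of $\mathcal U_0$. For $j=0$, the contraction factor is at most $3/4$, and (7) gives both claims.

*The inner calls terminate.* Let $j\ge1$, so that $\kappa>4$. The inner objective is $1/\lambda$-strongly convex and $(\mu\kappa+1/\lambda)$-smooth. Moreover,

$$1+\lambda\mu\kappa\le1+\tfrac49\sqrt\kappa\le\sqrt\kappa,$$

so the induction hypothesis applies to the inner call.

Let $v^\circ$ be the inner minimizer. By strong convexity, each emitted pair $(\xi',g)$ satisfies $\|\xi'-v^\circ\|\le\lambda\|g\|$, and $g\to0$ by (a). If $v^\circ\ne\tilde\xi_k$, the stopping test therefore holds eventually. If $v^\circ=\tilde\xi_k$, the call starts at $v^\circ$ and its first emitted vector is zero.

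Write $\delta_k=\|\xi_k-\tilde\xi_k\|$. The test gives $\|\xi_k-v^\circ\|\le\delta_k/2$, so the initial distance of the inner call satisfies

$$\|\mathcal P(\tilde\xi_k)-v^\circ\|\le\|\tilde\xi_k-v^\circ\|\le\tfrac32\delta_k. \tag{8}$$

*Progress in one round.* The following potential argument is that of [16]. Let $D=\|\xi_0-v^\star\|$, $\alpha_k=\lambda k/2$, $\bar\alpha_k=\lambda k(k+1)/4$, and

$$E_k=\bar\alpha_k\big(F(\xi_k)-F(v^\star)\big)+\tfrac12\|\zeta_k-v^\star\|^2 .$$

The vector $g_k$ is a subgradient at $\xi_k$ of $F$ plus the indicator function. Apply its subgradient inequality at $\xi_{k-1}$ and at $v^\star$, with weights $\bar\alpha_{k-1}$ and $\alpha_k$. Since $\bar\alpha_k\tilde\xi_k=\bar\alpha_{k-1}\xi_{k-1}+\alpha_k\zeta_{k-1}$ and $\alpha_k^2\le\lambda\bar\alpha_k$, we obtain

$$\begin{aligned}
E_k-E_{k-1}&\le\bar\alpha_k\,g_k^\top(\xi_k-\tilde\xi_k)+\tfrac12\alpha_k^2\|g_k\|^2\\
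&\le\frac{\bar\alpha_k}{2\lambda}\Big(\|\lambda g_k+\xi_k-\tilde\xi_k\|^2-\delta_k^2\Big)\le-\tfrac3{32}k^2\delta_k^2 .
\end{aligned}$$

The last step uses the stopping test. As $E_0=D^2/2$, it follows that

$$\sum_{k=1}^nk^2\delta_k^2\le\tfrac{16}3D^2,\qquad \|\zeta_k-v^\star\|\le D,\qquad \|\xi_n-v^\star\|^2\le\frac{D^2}{\mu\bar\alpha_n}\le\frac{D^2}4 . \tag{9}$$

Each round thus at least halves the distance to $v^\star$. With (7), this proves (a).

*Travel between inner calls.* By (9) and the Cauchy–Schwarz inequality, $\sum_k\delta_k\le3D$. Since $\tilde\xi_k$ is a convex combination of $\xi_{k-1}$ and $\zeta_{k-1}$, induction on $k$ gives $\|\xi_k-v^\star\|\le D+\sum_{i\le k}\delta_i\le4D$. Therefore

$$\|\mathcal P(\tilde\xi_k)-\xi_{k-1}\|\le\theta_k\|\zeta_{k-1}-\xi_{k-1}\|\le\frac{10D}{k+1}.$$

These moves and Step 2 together contribute at most $(2\sqrt{10}\,n^{1-p}+1)D^p\le8n^{1-p}D^p$.

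*Travel within inner calls.* Since $2p/(2-p)\le2/3$, Hölder's inequality and (9) give

$$\sum_{k=1}^n\big(\tfrac32\delta_k\big)^p\le(12D^2)^{p/2}\Big(\sum_{k=1}^nk^{-\frac{2p}{2-p}}\Big)^{1-\frac p2}\le6\,n^{1-\frac{3p}2}D^p .$$

By (8) and the induction hypothesis, the inner calls contribute at most $S_{j-1}\kappa^{\beta/2}$ times this amount.

*Closing the recursion.* We have $n\le7\kappa^{1/4}$, and $(1-p)/4\le\beta$ because $p\le\frac12$. Thus one round has travel at most

$$(42S_{j-1}+56)\kappa^\beta D^p\le98S_{j-1}\kappa^\beta D^p .$$

Summing over rounds, whose initial distances are at most $D_0,D_0/2,\dots$, proves (b).

For the top-level call, $j\le1+\log_2\log_4\kappa$. This gives the stated bound with $b=\log_2\big(98/(1-2^{-p})\big)$. Finite travel makes the query sequence Cauchy, and the endpoints of the rounds converge to $u^\star$. Hence the whole sequence converges to $u^\star$. ∎

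### C. Proof of Proposition 5

*Short-time motion.* Let $z\in\mathbb R^d$ collect the chosen output channel of all units. Split $x$ into $n_0$ blocks in $\mathbb R^d$, and let $V(x)$ be their span. The free response of $z$ from the state $x$ stays in $V(x)$, and the impulse response of the channel is $O(\tau^{r-1})$. Hence there is $M>0$, independent of $d$, such that every admissible input satisfies

$$\operatorname{dist}_q\big(z(t+\tau),V(x(t))\big)\le M\tau^r,\qquad 0\le\tau\le1 . \tag{10}$$

Set $\gamma=\min\{1,\rho/(65M)\}^{1/r}$ and $h=\gamma N^{-(1+1/q)/r}$.

*The costs.* Let $\vartheta=1-1/N$, so that $\frac14\le\vartheta^N\le\frac12$, and let $\mu=\|\pi\|^{-2}$. For a scale $a>0$ chosen below, define

$$a_i=a\vartheta^i,\qquad b_i=\frac{a_i}{2N},\qquad w_i=\frac\mu{b_i}\sum_{l=i+1}^na_l\le2N^2\mu .$$

For orthonormal vectors $e_1,\dots,e_n$, put $s_0=a_0$ and $s_i=e_i^\top z$. Take $\Phi_1(u)=\frac12\|u\|^2$ and

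$$\Phi_2^{(j)}(y)=\sum_{i=0}^{j-1}\frac{w_i}2\,(s_i-s_{i+1}-b_i)_+^2,\qquad j=1,\dots,n .$$

Each $\Phi_2^{(j)}$ is convex and $8N^2\mu$-smooth. Since $1+8N^2\chi^2\le\kappa$, all these costs belong to $\mathcal F_\kappa$.

Let $z^\star=\sum_{i=1}^na_ie_i$ and $u^\star=\mu\,\pi^\top\otimes z^\star$. The steady-state value of $z$ for this input is $z^\star$. We have $a_i-a_{i+1}=2b_i$, $w_n=0$, and

$$\mu a_i+w_ib_i-w_{i-1}b_{i-1}=0,\qquad 1\le i\le n .$$

These identities state that $\nabla f(u^\star)=0$ for the cost $\Phi_2^{(n)}$. Moreover, $\|u^\star\|=\|z^\star\|/\|\pi\|$, and $u^\star\in\mathcal U_0$ whenever $\|z^\star\|_q\le\rho$.

*Available directions.* Let $q'$ be the conjugate exponent of $q$. We claim that $a$ can be fixed so that the following is possible. Given $e_1,\dots,e_{j-1}$ and any subspace $V$ of dimension at most $n_0n$, one can choose a unit vector $e_j$ orthogonal to all of them, in such a way that

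$$\|e_j\|_{q'}Mh^r<b_j/2\quad\text{for all }j,\qquad \|z^\star\|_q\le\rho . \tag{11}$$

For $q=2$, take $a=\rho/\sqrt N$ and any unit vector with the required orthogonality. One exists because $d\ge(n_0+1)n$. Then $\|z^\star\|^2\le Na^2=\rho^2$. Since $n=2N$, we also have $b_j\ge\rho N^{-3/2}/32$, and (11) follows.

For $q=\infty$, let $d_0=2n_0n$ and $a=\rho\,\vartheta^{-n}\sqrt{d_0/2}$. Reserve disjoint blocks of coordinates of sizes

$$d_j=\lceil d_0\vartheta^{2(j-n)}\rceil,\qquad j=1,\dots,n .$$

Their total size is at most $2nd_0\,16^{m+1}\le d$. Consider the polytope of vectors supported on block $j$, orthogonal to $V$, and with entries in $[-1,1]$. At a vertex, at least $d_j-\dim V\ge d_j/2$ entries equal $\pm1$, by the counting argument of Beck and Fiala [19]. Normalize such a vertex to obtain $e_j$. Then

$$a_j\|e_j\|_\infty\le a_j\sqrt{2/d_j}\le\rho,\qquad \|e_j\|_1\le\sqrt{d_j}\le2a_j/\rho=4Nb_j/\rho .$$

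The supports are disjoint, so the vectors are orthonormal and (11) holds.

*Construction against a given controller.* Start with $V_0=V(x(0))=\{0\}$ and choose $e_1$. Suppose that $e_1,\dots,e_j$ have been chosen, with $j<n$, and run the controller on $\Phi_2^{(j)}$. Put $V_i=V(x(ih))$ for $i\le j$, and assume inductively that $e_i\perp V_0+\dots+V_{i-1}$ for every $i\le j$. Choose $e_{j+1}\perp V_0+\dots+V_j$ as above.

By (10) and (11), for $t\le jh$ we have

$$|s_j(t)|<b_j/2,\qquad |s_{j+1}(t)|<b_{j+1}/2 .$$

Thus $s_j-s_{j+1}-b_j<0$ on $[0,jh]$, and $\Phi_2^{(j+1)}=\Phi_2^{(j)}$ on a neighborhood of $y([0,jh])$. By Definition 1, the two costs produce the same trajectory on $[0,jh]$. The subspaces $V_0,\dots,V_j$ are therefore unchanged, and the induction continues.

For the final cost $\Phi_2^{(n)}$, we conclude that $|s_i(t)|<b_i/2\le a_i/2$ whenever $t\le ih$. For $t\le Nmh$, this gives

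$$\|z(t)-z^\star\|^2\ge\frac14\sum_{i=Nm}^{n}a_i^2\ge\frac14\,\vartheta^{2Nm}(1-\vartheta^{2N})\frac{a^2}{1-\vartheta^2}>16^{-m-1}\|z^\star\|^2 .$$

Since $z$ is a subvector of $y$ and $\|z^\star\|=\|\pi\|\|u^\star\|$, the proposition follows. ∎

### D. Proof of Proposition 7

Let $z_1$ be the chosen output channel of the first unit. Consider

$$\Phi_1(u)=\tfrac12\|u\|^2,\qquad \Phi_2(y)=\tfrac\ell2(z_1-\rho)^2,\qquad 0<\ell\le L:=\frac{\kappa-1}{\|\Pi\|^2}.$$

These costs belong to $\mathcal F_\kappa$, and their unconstrained minimizers lie in $\mathcal U_0$. Closing all loops except the one through $\nabla\Phi_2$ gives a strictly proper real-rational function $H$, independent of $\ell$, such that the Laplace transform of $z_1$ satisfies

$$\frac{s\hat z_1(s)}\rho=\frac{\ell H(s)}{1+\ell H(s)} . \tag{12}$$

Since $A_0$ is Hurwitz and the input is bounded, $|z_1(t)|\le Y$ for a constant $Y$. Hence $H(s)\ne-1/\ell$ in the open right half-plane for every $\ell\in(0,L]$. Nor can $H$ have a pole there, because it would take all sufficiently large values near that pole. Consequently, $Q=\sqrt{1+LH}$ maps the open right half-plane analytically into itself, and it is positive on the positive real axis.

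The plant is strictly proper and the input is bounded. Thus there is $\sigma>0$, independent of the controller, with $|\sigma\hat z_1(\sigma)|\le\rho/2$. Taking $\ell=L$ in (12) gives $Q(\sigma)^2\le2$. The Schwarz–Pick lemma then yields

$$LH(s)\le Q(s)^2\le2\sigma^2/s^2,\qquad 0<s\le\sigma .$$

Now choose $\ell=\|\pi\|^{-2}\le L$ and $s=4\chi\sigma/\sqrt{\kappa-1}\le\sigma$. Then (12) gives $s\hat z_1(s)\le\rho\,\ell H(s)\le\rho/8$.

For this cost, $z_1^\star=\rho/2$ and $\|u^\star\|=R/2$. If (4) holds from time $T$ on, then $z_1(t)\ge3\rho/8$ for $t\ge T$. Therefore

$$\tfrac\rho8\ge s\hat z_1(s)\ge\tfrac{3\rho}8e^{-sT}-Y(1-e^{-sT})\ge\tfrac{3\rho}8-\big(\tfrac{3\rho}8+Y\big)sT .$$

It follows that $T\ge2\rho/\big((3\rho+8Y)s\big)\ge c'\sqrt\kappa$. ∎
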